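# Polarization on the grid under strict anonymous aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diffusion model of Grabisch, Rusinowska and Venel, each agent of an infinite network becomes active with a probability given by an aggregation function of the statuses of its neighbors. If this function is strict, no divided society is a fixed point. We ask whether a division can nevertheless last forever, up to small fluctuations, when the network is the nearest-neighbor grid $\mathbb Z^d$ and aggregation is anonymous. Call a configuration *stable* for an aggregation function if, under all nearby strict anonymous functions, every agent has its initial status with probability close to 1, uniformly over agents and dates. We prove that some anonymous function has a stable configuration other than consensus if and only if $d\ge3$. Such a function is never strict or Boolean, and we give an explicit one close to the majority rule. It follows that for $d\ge 3$ there is an open set of strict anonymous functions with infinitely many polarized invariant measures, and with a continuum of them for $d\ge4$. The construction tolerates spontaneous errors. In particular, for every $d\ge2$, an open set of totalistic nearest-neighbor probabilistic cellular automata is nonergodic.

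**JEL Classification:** C7, D7, D85

**Keywords:** diffusion, aggregation function, polarization, rigid interface, probabilistic cellular automaton

## 1 Introduction

Models of diffusion in networks differ sharply on whether two behaviors can last side by side. In the threshold model of Morris (2000) they can, since a sufficiently cohesive group keeps its convention whatever the others do. Grabisch, Rusinowska and Venel (2020), henceforth GRV, replace the threshold by a probability of adoption, given by an *aggregation function*. They study mainly *strict* functions, under which an agent whose neighbors disagree may take either status. They show that consensus is then the only kind of fixed point, that a finite group can always disappear, and that on rich networks every finite pattern can be reached. They conclude that strict aggregation excludes polarization, even in the weak sense of a group which lasts up to some fluctuation.

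These results concern what can happen with positive probability. They leave open how likely it is, and for an infinite group this matters. The present paper therefore asks: *Can two infinite camps last forever when agents only count their active neighbors, and every disagreement makes them hesitate?*

We work on the main example of GRV, the grid $\mathbb Z^d$ with the 1-neighborhood, and with anonymous functions. Thus no agent, neighbor or axis plays a special role. We also require polarization to survive every small change of the function, including a change that favors one camp.

Two classical results are relevant. Dobrushin (1972) proved that the low-temperature Ising model has rigid interfaces for $d\ge3$. This relies on the Gibbs structure, and it fails under an arbitrarily small external field. Toom (1980) proved that a deterministic monotone rule which erases finite islands is stable under all small noise. Without anonymity, his theorem answers our question at once: let each agent of $\mathbb Z^3$ follow, with rare exceptions, the majority of three given neighbors in its own horizontal plane.

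Toom's theorem does not give an anonymous example, because an anonymous Boolean function preserves either an active or an inactive unit cube. The planar two-state rules with two provably robust phases surveyed by Lake and Ro (2025) all single out some directions. The criterion of Swart, Szabó and Toninelli (2022, Theorem 9) for random rules requires islands to vanish within a deterministic time, which fails for the rule we use.

It has long been understood that two phases can be robust when the speed of an interface depends on its orientation (Bennett and Grinstein, 1985). Bramson and Gray (1991) and Gray (1999) developed renormalization arguments that deduce stability from erosion. For a model with all the symmetries of the grid, the quadratic contact process, Liu, Guo and Evans (2007) observed such a dependence by simulation. Bessonov and Durrett (2017) obtained results for a long-range version in terms of the signs of the speeds. The difficulty is to prove that the speed really changes sign with the orientation. We know of no earlier proof that a rule which only counts active nearest neighbors keeps two phases, or a rigid interface, under all small perturbations.

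Our findings are as follows. On the negative side, no polarized configuration is stable if $d\le2$. The same holds in every dimension if the function is Boolean, so the polarized states of the threshold model on the grid are all fragile.

On the positive side, we modify the majority rule in two opposite ways. Ties are broken slightly in favor of activity, and the narrowest active majority is occasionally ignored. In the plane, activity then loses ground along the axes and gains ground along the diagonals. For $d\ge3$ this makes a half-space stable. Hence polarization occurs for an open set of strict anonymous functions.

Section 2 gives the framework and Section 3 the negative results. Section 4 introduces our function and studies the motion of half-spaces. Section 5 contains the main results, and Section 6 concludes. The longer proofs are in Appendices A and B.

## 2 The framework

### 2.1 Rules and the diffusion process

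We write $|x|$ for the $\ell^1$ norm of a vector and $\|x\|$ for its sup norm. Vectors are ordered coordinatewise, and $e_j$ denotes a unit vector. The agents are the points of $\mathbb Z^d$, and $\Gamma(x)=\{y:|y-x|=1\}$. A configuration is identified with its set of active agents.

A *rule* is a vector $a=(a_0,\dots,a_{2d})\in[0,1]^{2d+1}$. Let $U_{x,t}$, for $x\in\mathbb Z^d$ and $t\in\mathbb Z$, be independent and uniform on $(0,1)$. The *$a$-process* is defined by

$$x\in X_t\iff U_{x,t}\le a_{j},\qquad\text{where } j=|\Gamma(x)\cap X_{t-1}|. \tag{1}$$

Such a process is also called a totalistic probabilistic cellular automaton.

A rule is *monotone* if $a_j$ is nondecreasing in $j$. It is an *aggregation function* if moreover $a_0=0$ and $a_{2d}=1$. These are the anonymous aggregation functions of GRV, and **all aggregation functions below are anonymous**. Such a function is *strict* if $0<a_j<1$ for $0<j<2d$, and *Boolean* if every $a_j$ is 0 or 1.

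We use three immediate properties.

- *Locality.* The status of $x$ at time $t+T$ is determined by the statuses at time $t$, and the variables $U$ at times $t+1,\dots,t+T$, of the agents $y$ with $|y-x|\le T$.
- *Monotonicity.* For a monotone rule, (1) preserves inclusion between configurations.
- *Duality.* The inactive agents of an $a$-process form an $a^*$-process, where $a^*_j=1-a_{2d-j}$.

### 2.2 Persistent and stable configurations

A configuration is *polarized* if it is neither $\varnothing$ nor $\mathbb Z^d$.

**Definition 1.** A configuration $X$ is *$\eta$-persistent* for a rule $a$ if the $a$-process started from $X$ satisfies
$$P(x\in X_t\,\triangle\, X)\le\eta\qquad\text{for all }x\in\mathbb Z^d\text{ and }t\ge0 .$$

**Definition 2.** A configuration $X$ is *stable* for an aggregation function $b$ if, for every $\eta>0$, there is $\varepsilon>0$ such that $X$ is $\eta$-persistent for every strict aggregation function $a$ with $\|a-b\|<\varepsilon$.

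This is Toom's notion of stability, with the perturbations restricted to strict aggregation functions. The function $b$ is only a reference point. The society follows a strict function close to it.

## 3 Obstacles to stable polarization

**Proposition 1.** *If a polarized configuration is stable for an aggregation function $b$, then $d\ge3$, and $b$ is neither strict nor Boolean.*

*Proof.* Let $X$ be polarized and stable, and put $n(x)=|\Gamma(x)\cap X|$. For fixed $x$ and $t$, the probability in Definition 1 is continuous in $a$. Strict functions are dense among aggregation functions. So the conclusion of Definition 2 holds for all aggregation functions within $\varepsilon$ of $b$, including $b$. Therefore $b_{n(x)}=1$ on $X$ and $b_{n(x)}=0$ outside $X$.

Take neighbors $x\in X$ and $y\notin X$. Then $1\le n(y)<n(x)\le 2d-1$. Hence $d\ge2$, $b_1=0$ and $b_{2d-1}=1$. In particular $b$ is not strict.

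By duality we may assume $b_d\ge1/2$. Let $a_0=0$ and $a_j=\sigma+(1-\sigma)b_j$ for $j\ge1$. For small $\sigma>0$, the configuration $X$ is $\frac12$-persistent for $a$. Under $a$, the agents of $X$ stay active. We show that in the two remaining cases $P(y\in X_t)\to1$, which is a contradiction.

Suppose that $b$ is Boolean, so that $a_d=1$. Let $Q$ be a translate of $\{0,1\}^d$ containing $x$ and $y$. From any configuration containing $X$, activity spreads from $x$ to all of $Q$ in $d$ steps with probability at least $\sigma^{d2^d}$. Once $Q$ is active it stays so, since each of its agents has $d$ neighbors in $Q$.

Suppose that $d=2$ and $b$ is not Boolean, so that $1/2\le b_2<1$. Then every agent has at most one neighbor of the opposite status in $X$. We may take $x=(0,0)$ and $y=(0,1)$. By induction on $|i|$, we get $(i,0)\in X$ and $(i,1)\notin X$ for all $i$. An agent of row 1 with $j$ active neighbors in that row becomes active with probability at least $a_{j+1}\ge\sigma+(1-\sigma)j/2$. Thus $q_t=\sup_iP((i,1)\notin X_t)$ satisfies $q_{t+1}\le(1-\sigma)q_t$. ∎

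## 4 A nonstrict nonBoolean function: Receding half-spaces

From now on, fix $0<\delta\le10^{-6}$ and put $p=\frac12+5\delta$. Define the rule $b^{(d)}$ on $\mathbb Z^d$ by

$$b^{(d)}_j=\begin{cases}0&\text{if } j<d,\\ p&\text{if } j=d,\\ 1-\delta&\text{if } j=d+1,\\ 1&\text{if } j>d+1.\end{cases} \tag{2}$$

For $d\ge2$ this is an aggregation function. For example, $b^{(2)}=(0,0,p,1-\delta,1)$.

Informally, the two departures from the majority rule act in different places. Along a diagonal boundary ties are frequent, and the gain $5\delta$ outweighs the loss $\delta$. Along a boundary parallel to an axis, ties occur only at the rare steps, while the loss acts everywhere. The next definition allows us to make this precise.

**Definition 3.** A monotone rule $c$ on $\mathbb Z^k$ with $c_0=0$ *recedes*, with vector $\nu\in\mathbb R^k$, if for some $v>0$
$$\liminf_{T\to\infty}P\big(X_T\cap[0,vT]^k\ne\varnothing\big)=0,$$
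where for each $T$ the $c$-process is started from $\{u:\nu\cdot u<T\}$.

The top row of an active half-plane follows $b^{(1)}=(0,p,1-\delta)$, an automaton of Domany and Kinzel (1984). The first lemma says that this row dies out.

**Lemma 1.** *The rule $b^{(1)}$ recedes, with $\nu=0$.*

(see proof in Appendix A)

The second lemma says that along a diagonal it is the inactive agents who retreat.

**Lemma 2.** *The dual of $b^{(2)}$ recedes, with $\nu$ a multiple of $(1,1)$.*

(see proof in Appendix A)

To pass to higher dimensions, write the agents as $(u,w)\in\mathbb Z^k\times\mathbb Z^m$, with $m\ge0$. The sets $\mathbb Z^k\times\{w\}$ are called *layers*. A monotone rule $b$ on $\mathbb Z^{k+m}$ *extends* a rule $c$ on $\mathbb Z^k$ with $c_0=0$ if $b_{m+j}=c_j$ for $0\le j\le2k$. In that case $b_j=0$ for all $j\le m$.

**Observation 1.** Let $b$ extend $c$, and let $W\subseteq\mathbb Z^m$ be closed upward or closed downward. An agent of $\mathbb Z^k\times W$ has at most $m$ neighbors outside this set. So if the set is inactive, it stays inactive under $b$. By locality, if one of its agents $x$ is active at time $t+T$, then one of its agents $y$ with $|y-x|\le T$ is active at time $t$.

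**Lemma 3.** *Let $c$ recede with vector $\nu$, and let $b$ extend $c$. There are $C>0$ and an integer $S\ge1$ with the following property. If $T=nS$ with $n\ge1$, and the $b$-process is started from the complement of*
$$F_T=\{(u,w):\ w\ge0,\ \ \nu\cdot u+C|w|\ge T/8\},$$
*then $P(0\in X_T)\le2^{-n}$. Moreover, $b$ recedes.*

(see proof in Appendix A)

For $k\le d$, the rule $b^{(d)}$ extends $b^{(k)}$. If $k\ge2$, the same holds for their duals. The three lemmas therefore give the following.

**Proposition 2.** *For every $k\ge2$, both $b^{(k)}$ and its dual recede.*

## 5 Stable polarization

### 5.1 Main result

**Definition 4.** Let $\lambda\ge1$. A *$\lambda$-staircase* is a configuration
$$X=\{(u,w)\in\mathbb Z^k\times\mathbb Z^m:\ z(w)\le s\},$$
where $k\ge2$, $k+m=d$, $s\in\mathbb Z\cup\{\pm\infty\}$, and $z:\mathbb Z^m\to\mathbb Z$ satisfies $1\le z(w+e_j)-z(w)\le\lambda$ for all $w$ and $j$.

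The two consensus configurations are staircases for every $d\ge2$. For $d\ge3$, so is the half-space $\{x_d\le0\}$. So is every half-space $\{\theta\cdot w\le0\}$ with all $\theta_j\ge1$, as one sees by taking $z(w)=\lceil\theta\cdot w\rceil$.

**Theorem 1.** *Let $d\ge2$, $\lambda\ge1$ and $\eta>0$. There is $\varepsilon>0$ such that every $\lambda$-staircase is $\eta$-persistent for every rule $a$ with $\|a-b^{(d)}\|<\varepsilon$.*

(see proof in Appendix B)

The rule $a$ need not be monotone, and it may have $a_0>0$ or $a_{2d}<1$. Together with Proposition 1, the theorem determines where stable polarization is possible.

**Theorem 2.** *On $\mathbb Z^d$ with the 1-neighborhood, some anonymous aggregation function has a stable polarized configuration if and only if $d\ge3$. Every such function is nonstrict and nonBoolean.*

### 5.2 Invariant measures

As in GRV, let $(\infty,\infty,\infty,\infty)$ be the set of configurations with infinitely many active and infinitely many inactive agents of each parity.

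**Corollary 1.** *Let $d\ge2$. For every rule close enough to $b^{(d)}$, and in particular for every strict aggregation function close enough to it, the following holds.*

1. *There are two invariant probability measures under which each agent is active with probability at most $1/5$ and at least $4/5$, respectively.*
2. *If $d\ge3$, there are infinitely many mutually singular invariant probability measures carried by $(\infty,\infty,\infty,\infty)$. None of them is translation invariant.*
3. *If $d\ge4$, there is a continuum of such measures.*

*Proof.* Take $\eta=1/5$, $\lambda=2$ and $k=2$. For a staircase $X$, let $\mu_X$ be a weak limit point of the time averages of the laws of the process started from $X$. The transition kernel is Feller, so $\mu_X$ is invariant. The two consensus configurations give (1).

Consider a layer outside $X$. By Proposition 3 in Appendix B, its active agents at time $t$ are contained in a random set whose law does not depend on $t$. By the ergodic theorem, this set almost surely has density at most $1/5$ in the layer. Stochastic domination is preserved by averages and weak limits. Hence, $\mu_X$-almost surely, the active agents have upper density at most $1/5$ in every layer outside $X$. By duality, they have lower density at least $4/5$ in every layer inside $X$.

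Distinct staircases thus give mutually singular measures. If $X$ is polarized, $\mu_X$ is carried by $(\infty,\infty,\infty,\infty)$ and is not translation invariant. For (2), take $z(w)=w_1+\dots+w_m$ and vary $s$. For (3), take $s=0$ and $z(w)=f(w_1)+w_2+\dots+w_m$, where $f$ is any function with $f(0)=0$ and increments in $\{1,2\}$. ∎

Three comments are in order.

- The theorem is consistent with the absence of polarized fixed points under strict aggregation. Agents at the boundary do change status, and large excursions have positive probability. But the boundary neither drifts nor spreads out.
- A $\phi$-irreducible chain has at most one invariant probability measure (Meyn and Tweedie, 1993, Chapter 10). For the strict functions in (2), the set $(\infty,\infty,\infty,\infty)$ is therefore not $\phi$-irreducible for any $\phi$. Theorem 2 of GRV should be read as a statement on the reachability of finite patterns.
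- For aggregation functions, (1) is trivial. Its interest is that it covers an open subset of $(0,1)^{2d+1}$, already for $d=2$. These rules have positive error rates, and nothing needs to be tuned to balance the two statuses. Since $\delta$ can be arbitrarily small, such open sets accumulate at the majority rule with fair tie-breaking.

## 6 Concluding remarks

Whether stable polarization exists depends jointly on the network and on the aggregation function. On the grid with anonymous agents, it requires three dimensions and a nonstrict nonBoolean reference function, which is the type that GRV leave for further research. Randomness is thus necessary for stability: every polarized fixed point of a threshold rule is destroyed by some arbitrarily small perturbation, whereas the half-space resists all small perturbations of (2).

Two limitations should be kept in mind. First, our proof gives no explicit value of $\varepsilon$. Second, Proposition 1 excludes *stable* polarization on $\mathbb Z^2$. It does not exclude that a half-plane is $\eta$-persistent, with some fixed $\eta<1/2$, for some strict function. We do not know whether this can happen.

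## A Proof of intermediate results

### Proof of Lemma 1

Put $\beta=2p/(1-\delta)-1$, so that $0<\beta\le12\delta$. We realize the process with independent choices at the sites $(u,t)\in\mathbb Z^2$.

- Each site is *closed* with probability $\delta$, and *open* otherwise.
- Independently, it draws arrows to both $(u-1,t-1)$ and $(u+1,t-1)$ with probability $\beta$. Otherwise it draws an arrow to one of them, chosen uniformly.

A site is active if it is open and points to an active site. With 0, 1 or 2 active neighbors, this has probability $0$, $p$ or $1-\delta$, as required.

Let $Y_n$ be the set of sites reached from $(0,T)$ by following $n$ arrows. It is never empty. Let $Z_n\subseteq Y_n$ be the set reached using only arrows that leave open sites. Then $P(0\in X_T)\le E|Z_T|$. By independence of distinct times, $E|Z_n|$ is submultiplicative in $n$. It suffices to find one $n$ with $E|Z_n|<1$: then $P(0\in X_T)$ decays exponentially, and a union bound concludes.

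*The size of $Y_n$.* By translation invariance, $E|Y_n|=EN_n$, where $N_n$ counts the sites at time $n$ from which $(0,0)$ can be reached by arrows. These sites form an interval among the positions of one parity. So $N_n$ is a random walk started at 1 and absorbed at 0, at a time $\tau$. Its steps are $\pm1$ with probabilities $((1\pm\beta)/2)^2$, and 0 otherwise. They have mean $\beta$ and second moment at least $1/2$.

Let $K=\lceil\delta^{-1/2}\rceil$, so that $K\beta\le1/50$. Let $\sigma$ be the hitting time of $\{0,K\}$ and $\pi=P(N_\sigma=K)$. Optional stopping, applied to $N_n$ and $N_n^2$, gives
$$K\pi=1+\beta E\sigma,\qquad K^2\pi\ge E\sigma/2 .$$
Hence $E\sigma\le4K$ and $\pi\le2/K$, so $E\min(\tau,K^2)\le E\sigma+\pi K^2\le6K$. For $j\le K^2$, this yields
$$E|Y_j|-1=\beta\,E\min(\tau,j)\le0.12. \tag{3}$$

*The size of $Z_n$.* Take $n=K^2$, and let $J$ be the number of $j\in\{0,\dots,n-1\}$ with $|Y_j|=1$. By (3), $E(n-J)\le0.12\,n$. If $Z_n\ne\varnothing$, the $J$ corresponding sites are open. Conditioning on the arrows and using convexity,
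$$P(Z_n\ne\varnothing)\le E(1-\delta)^J\le(1-\delta)^n+\frac{E(n-J)}n\le e^{-1}+0.12 .$$
Finally $|Z_n|\le\mathbf 1_{\{Z_n\ne\varnothing\}}+|Y_n|-1$, so $E|Z_n|\le e^{-1}+0.24<1$. ∎

### Proof of Lemma 2

We bound the $b^{(2)}$-process from below by an interface whose speed can be computed exactly. The interface combines an exclusion step with a discrete-time form of the long-range exchanges of Derrida, Lebowitz, Speer and Spohn (1991). Step 2 is an argument of Burke type, familiar from queueing theory.

Put
$$\rho=\sqrt{\frac p{1-p}},\qquad\alpha=\frac\rho{1+\rho},\qquad\kappa=\frac{\delta\rho}{1+\delta\rho},\qquad v_0=2\alpha-1-4\kappa .$$
Then $p=\alpha^2/(\alpha^2+(1-\alpha)^2)$, whence $10\delta=2p-1\le2(2\alpha-1)$. Also $\kappa\le\delta\rho<5\delta/4$. Therefore $0<v_0<1$.

Give the agent $u$ the *column* $i=u_1-u_2$ and the *height* $y=u_1+u_2$. Then $y\equiv i$, where congruences are modulo 2, and the neighbors of $(i,y)$ are $(i\pm1,y\pm1)$. A *profile* is a map $h:\mathbb Z\to\mathbb Z$ with $h(i)\equiv i$ and increments $\Delta_i=h(i)-h(i-1)\in\{-1,1\}$.

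**Step 1: The interface.** At time $t$, call the columns $i\equiv t$ *current*. We obtain $h_t$ from $h_{t-1}$ by three successive moves, using independent coins and marks.

1. In each current column with $h(i-1)=h(i+1)=g$, set $h(i)=g+1$ with probability $p$, and $h(i)=g-1$ otherwise.
2. Mark each current column with probability $\delta$, and each other column with probability $\delta\rho^2$. Let $\chi_i=1$ if $\Delta_i=1$ and, in addition, $i$ is marked or $\chi_{i-1}=1$. Let $\chi_i=0$ otherwise. Replace $h(i)$ by $h(i)-2\chi_i$.
3. Perform the mirror image of move 2 under $i\mapsto-i$, with new marks.

The recursion in move 2 restarts at each negative increment, so it is almost surely well defined under the laws used below. The new increments are $\Delta_i'=\Delta_i-2\chi_i+2\chi_{i-1}$. The map $(\chi_{i-1},\Delta_i)\mapsto(\chi_i,\Delta'_i)$ acts by
$$(0,1)\mapsto(1,-1)\ \text{ if $i$ is marked},\qquad(1,-1)\mapsto(0,1), \tag{4}$$
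and is the identity in all other cases. In particular the result is a profile.

**Step 2: Its law.** Let $\pi_t$ be the following law. The increments are independent, and in each pair of adjacent columns, the one with the parity of $t$ is the higher with probability $\alpha$. We claim that if the increments of $h_{t-1}$ have law $\pi_{t-1}$, then those of $h_t$ have law $\pi_t$.

Move 1 acts independently on disjoint pairs of increments. Before it, a current column is a peak with probability $(1-\alpha)^2$ and a valley with probability $\alpha^2$. By the formula for $p$, the move exchanges these probabilities, and it leaves the two slopes unchanged. So it turns $\pi_{t-1}$ into $\pi_t$. It raises a current column by $2(2\alpha-1)$ on average.

For move 2, let $\alpha_i=P(\Delta_i=1)$, which is $\alpha$ for current columns and $1-\alpha$ for the others. Let $r_i$ be the probability of a mark. In both cases
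$$(1-\kappa)\,\alpha_i\,r_i=\kappa\,(1-\alpha_i).$$
Thus (4) preserves the product of a Bernoulli($\kappa$) law and the law of $\Delta_i$. Start the recursion at column $-N$ with an independent Bernoulli($\kappa$) variable. By induction on $i$, the variables $\Delta'_{-N+1},\dots,\Delta'_i,\chi_i$ are independent, the increments keep their laws, and $P(\chi_i=1)=\kappa$. The starting value is forgotten at the first negative increment, so we may let $N\to\infty$.

Hence move 2 preserves $\pi_t$ and lowers each column by $2\kappa$ on average. The same holds for move 3, since $\pi_t$ is mirror symmetric. This proves the claim.

**Step 3: Its speed.** Start with increments of law $\pi_0$. By Step 2, the bounded sequence $h_{2n+2}(0)-h_{2n}(0)$ is stationary, with mean $2v_0$. By the ergodic theorem, $(h_t(0)-h_0(0))/t$ converges almost surely to a variable of mean $v_0$.

Since $|h_t(2)-h_t(0)|\le2$, this limit is unchanged when the initial increments, coins and marks are shifted by two columns. These data are independent and 2-periodic in law, so the shift is ergodic. The limit therefore equals $v_0$.

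**Step 4: Comparison with the diffusion.** Start the $b^{(2)}$-process from $\{(i,y):y\le h_0(i)\}$. We couple it with the interface so that, at each time $t$, all agents $(i,y)$ with $i\equiv t$ and $y\le h_t(i)$ are active.

Assume this at time $t-1$. Take a current column $i$, write $h=h_{t-1}$, and let $g=\min(h(i-1),h(i+1))$. The agents of column $i$ with height at most $g-1$ have four active neighbors, so they become active. Since $h_t(i)\le g+1$, only the agent $(i,g+1)$ remains to be considered.

- Suppose $h(i-1)=h(i+1)$. The agent has at least two active neighbors. We can make it active whenever move 1 chooses $g+1$.
- Suppose $h(i-1)<h(i+1)$. It has at least three active neighbors. We can make it active unless $i$ is marked in move 2, in which case the column is lowered to $g-1$.
- Suppose $h(i-1)>h(i+1)$. We use the mark of move 3 in the same way. Here $\Delta_i=\Delta_{i+1}=-1$, so move 2 lowers neither column $i$ nor column $i+1$. The mark therefore does lower column $i$.

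Different columns use independent coins and marks, so the coupling is valid.

**Step 5: Conclusion.** Given $T$, take $h_0(0)=-2\lfloor v_0T/4\rfloor$. Under $\pi_0$, two consecutive increments have total mean zero. By the law of large numbers and Step 3, with probability tending to 1,
$$h_0(i)\le-v_0T/4-1\ \text{ for all }|i|\le2T,\qquad h_T(0)\ge v_0T/4+2 .$$
Note that $h_T(i)\ge h_T(0)-|i|$ and $|i|+|y|=2\|u\|$.

Now start the diffusion from the half-plane $\{u_1+u_2\le-v_0T/4-1\}$. By Step 4, locality and monotonicity, with probability tending to 1 all agents with $u_1+u_2\equiv T$ and $\|u\|\le v_0T/8+1$ are active at time $T$. A translation by $(1,0)$ handles the other parity.

So if the initial inactive set is $\{u_1+u_2>-v_0T/4\}$, then with probability tending to 1 no agent with $\|u\|\le v_0T/8$ is inactive at time $T$. This is Definition 3 for the dual rule, with $\nu=-(4/v_0)(1,1)$. ∎

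### Proof of Lemma 3

Decrease the constant $v$ of Definition 3 so that $v\le1$ and $v|\nu|\le1/8$. For a large integer $S$, put
$$\ell=\lfloor vS\rfloor\ge vS/2,\qquad C=(2|\nu|+1)S .$$
For $i\in\ell\mathbb Z^k$, let $Q_i=i+[0,\ell)^k$ and $N(i)=\{i'\in\ell\mathbb Z^k:\|i'-i\|\le2S\}$. The set $N(i)$ has at most $(8/v+1)^k$ elements.

Call a triple $(i,w,r)$ *occupied* if $Q_i\times\{w':w'\ge w\}$ contains an active agent at time $rS$. For $r\ge1$, consider the $c$-process on the layer $w$, driven by the variables $U$ of that layer and started at time $(r-1)S$ from $\{u:\nu\cdot(u-i)<S\}$. Call the triple *bad* if this process has an active agent in $Q_i$ at time $rS$. By Definition 3, we can choose $S$ so that the probability $q$ of being bad is as small as we wish.

We claim that every occupied triple $(i,w,r)$ with $r\ge1$ has an occupied *predecessor* $(i',w',r-1)$, with $i'\in N(i)$ and $w'\in\{w,w+e_1,\dots,w+e_m\}$, whose *gain*
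$$\nu\cdot(i'-i)+C|w'-w|$$
is at least $S/2$ unless $(i,w,r)$ is bad. In every case the gain is at least $-2|\nu|S$.

If some $(i',w+e_j,r-1)$ with $i'\in N(i)$ is occupied, take it. Its gain is at least $S$.

Otherwise, deactivate at time $(r-1)S$ all agents whose coordinate $u$ lies outside $\bigcup_{i'\in N(i)}Q_{i'}$. By locality, this does not affect $Q_i\times\mathbb Z^m$ at time $rS$. All layers $w'\ge w$ with $w'\ne w$ are now inactive, and they stay so by Observation 1. An agent of the layer $w$ thus has at most $m$ active neighbors outside its layer. Since $b_{m+j}=c_j$, the layer is dominated by the $c$-process with the same initial state and the same variables.

That $c$-process has an active agent in $Q_i$ at time $rS$. So its initial state contains some $u$, and if the triple is not bad we can choose $u$ with $\nu\cdot(u-i)\ge S$. Take $w'=w$ and the index $i'$ with $u\in Q_{i'}$. As $|\nu|\ell\le S/8$, the claim follows.

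Suppose now that the origin is active at time $nS$. Following predecessors from $(0,0,n)$ gives a chain of $n$ steps. Put $\theta=1/(8|\nu|+2)$. If fewer than $\theta n$ steps leave a bad triple, the total gain is at least
$$nS/2-\theta n\,(2|\nu|+1/2)S=nS/4 .$$
The last triple then contains an initially active agent $(u,w)$ with $w\ge0$ and $\nu\cdot u+C|w|\ge nS/4-S/8\ge T/8$. This agent lies in $F_T$, which is impossible.

There are at most $D^n$ possible chains, where $D=(m+1)(8/v+1)^k$. Triples with different values of $r$ are bad independently. Hence
$$P(0\in X_T)\le(2Dq^\theta)^n .$$
Since $D$ and $\theta$ do not depend on $S$, this is at most $2^{-n}$ for a suitable $S$.

Finally, let $\nu'=16(\nu,C,\dots,C)$. If $\|x\|\le T/|\nu'|$, then $x+F_T\subseteq\{y:\nu'\cdot y\ge T\}$. By monotonicity and a union bound over these $x$, the rule $b$ recedes with vector $\nu'$. ∎

## B Proof of Theorem 1

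### B.1 A contour lemma

The following lemma is Toom's contour argument (Toom, 1980). The proof by clusters, forks and poles follows the approach of Gács (2021); see also Swart, Szabó and Toninelli (2022). We include it because we need functions which are not linear and whose sum is only bounded.

**Lemma 4.** *Let $V$ be a finite set of points, each with an integer level. Some points are called faults. Every other point $v$ has parents $\mathsf p_1v,\mathsf p_2v,\mathsf p_3v\in V$, not necessarily distinct, one level below $v$. Let $L_1,L_2,L_3:V\to\mathbb R$, $M\ge1$ and $g_1+g_2+g_3\ge1$. Assume that:*

1. *$L_j(\mathsf p_jv)\ge L_j(v)+g_j$ for every nonfault $v$ and every $j$;*
2. *each $L_j$ differs by at most $M$ between two parents of the same point;*
3. *$0\le L_1+L_2+L_3\le M$ on $V$.*

*Join each nonfault to its parents, and join these parents to one another. Then every point belongs to a connected set in which the proportion of faults is at least $1/(13M)$.*

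*Proof.* Call an edge from a point to a parent an *arrow*, and an edge between two parents a *fork*. Two points of level $r$ are in the same *cluster* if they are connected by arrows, in either direction, through points of level at most $r$. The corresponding connected component is the *past* of the cluster. A fault is a cluster by itself. Distinct clusters of the same level have disjoint pasts.

We prove the following by induction on the level. For any points $v_1,v_2,v_3$ of a cluster $K$, called its *poles*, the past of $K$ contains a connected set which contains the poles, has $f\ge1$ faults and $n$ nonfaults, and satisfies
$$\sum_jL_j(v_j)+\frac n3\le4Mf-3M. \tag{5}$$

If $K$ is a fault, this follows from assumption 3. This case covers the lowest level.

Otherwise, put $u_j=\mathsf p_jv_j$. Consider the clusters one level below $K$ that lie in its past. They are connected to one another by forks, because a path of arrows can pass from one to another only through a point of $K$. Choose a minimal tree of such clusters and forks that contains the clusters of $u_1,u_2,u_3$. Let its clusters be $K_1,\dots,K_N$.

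Define the $j$th pole $v_j^l$ of $K_l$ as follows. It is $u_j$ if $u_j\in K_l$. Otherwise it is the end in $K_l$ of the first fork on the path from $K_l$ to the cluster of $u_j$. Each fork of the tree supplies exactly one pole for each $j$. By minimality, each side of a fork contains some $u_j$, so both ends of the fork are poles.

By assumptions 2 and 3, the three poles supplied by a fork contribute at least $-3M$ to the sum below. With assumption 1, this gives
$$\sum_l\sum_jL_j(v^l_j)\ge\sum_jL_j(v_j)+1-3M(N-1). \tag{6}$$
The induction hypothesis gives disjoint sets for $K_1,\dots,K_N$, with $f_l$ faults and $n_l$ nonfaults. Their union with $\{v_1,v_2,v_3\}$ is connected, and has $f=\sum_l f_l$ and $n\le\sum_l n_l+3$. Summing (5) over $l$ and using (6) proves (5) for $K$.

Finally, take three equal poles. Then (5) and assumption 3 give $n\le12Mf$, so $n+f\le13Mf$. ∎

### B.2 Confining the active agents

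**Proposition 3.** *Let $c$ be a receding rule on $\mathbb Z^k$, with $k\ge2$, and let $b$ extend it to $\mathbb Z^d$. Given $\lambda\ge1$ and $\eta>0$, there are $\varepsilon>0$ and an integer $\ell\ge1$ with the following property. For every rule $a$ with $\|a-b\|<\varepsilon$, there are random sets $E_t\subseteq\mathbb Z^d$, $t\ge1$, such that:*

- *the $a$-process started from any $\lambda$-staircase $X$ with $k$-dimensional layers satisfies $X_t\setminus X\subseteq E_t$;*
- *the law of $E_t$ does not depend on $t$, and is invariant and ergodic under translations by $\ell\mathbb Z^k\times\{0\}$;*
- *$P(x\in E_t)\le\eta$ for all $x$.*

*Proof.* Let $X=\{z(w)\le s\}$. We may assume $s<+\infty$. Take $\nu$, $C$ and $S$ from Lemma 3, and let $T$ be a large multiple of $S$. For $x=(u,w)$, define
$$L_1(x)=\nu\cdot u+Cz(w),\qquad L_2(x)=-\nu\cdot u+Cz(w),\qquad L_3(x)=-2C\max\big(z(w),\,s+2\lambda T\big).$$
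The truncation in $L_3$ is what allows for the active camp. For the sup norm, these functions are Lipschitz with constant $\Lambda=|\nu|+2C\lambda d+1$, which does not depend on $T$. Their sum is nonnegative everywhere, and at most $4C\lambda T$ outside $X$.

**Step 1: Blocks.** Put $\ell=\lfloor T/(48\Lambda)\rfloor$ and fix $t\ge1$. A *block* is a pair $(i,r)$, with $i\in\ell\mathbb Z^d$ and an integer $r\le0$. Its cube is $Q_i=i+[0,\ell)^d$ and its date is $t_r=t+rT$. Its *window* consists of the variables $U_{y,\tau}$ with $\|y-i\|\le2T$ and $t_{r-1}<\tau\le t_r$.

Let $F'_T$ be the image of $F_T$ under $(u,w)\mapsto(-u,w)$. Call the block *bad* if one of the following occurs.

- **(B1)** A variable of its window lies between $a_j$ and $b_j$ for some $j$.
- **(B2)** For some $x\in Q_i$ and $F\in\{F_T,F'_T\}$, the $b$-process started at time $t_{r-1}$ from the complement of $x+F$ makes $x$ active at time $t_r$.

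Both events depend only on the window. By Lemma 3 and the reflection symmetry of the grid, a block is bad with probability
$$q\le(2d+1)\,\varepsilon\,T(4T+1)^d+2\ell^d\,2^{-T/S}. \tag{7}$$

**Step 2: Parents.** Call a block *occupied* if $t_r\ge1$ and $Q_i\setminus X$ contains an agent $x=(u,w)$ which is active at time $t_r$. Suppose that an occupied block is not bad.

Since (B1) fails, $x$ would also be active at time $t_r$ if the rule $b$ were used from time $\max(t_{r-1},0)$ on. The set $\{w:z(w)>s\}$ is closed upward, so Observation 1 forces $t_{r-1}\ge1$.

Since (B2) fails, locality and monotonicity give agents $y_1\in x+F_T$ and $y_2\in x+F'_T$, active at time $t_{r-1}$, with $|y_j-x|\le T$. For $w'\ge w$ we have $z(w')-z(w)\ge|w'-w|$. Hence $y_1,y_2\notin X$, and
$$L_j(y_j)\ge L_j(x)+T/8\qquad(j=1,2).$$

There is also an agent $y_3\notin X$, active at time $t_{r-1}$, with $|y_3-x|\le T$ and $L_3(y_3)\ge L_3(x)$. We distinguish two cases.

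- If $z(w)>s+\lambda T$, apply Observation 1 to $\{w':w'\le w\}$. The agent $(u',w')$ that it provides satisfies $s<z(w')\le z(w)$.
- If $z(w)\le s+\lambda T$, take $y_3=y_1$. Its value of $z$ is at most $s+2\lambda T$, so $L_3$ is maximal at $y_3$.

The $j$th parent of $(i,r)$ is the block of level $r-1$ whose cube contains $y_j$. It is occupied, and its corner is within $2T$ of $i$ in the sup norm.

**Step 3: Applying the contour lemma.** Starting from an occupied block $(i,0)$, take parents repeatedly, and treat bad blocks as faults. This produces a finite set $V$, since all its dates are at least 1. Give a block with corner $i'$ the values $8L_j(i')/T$.

Replacing agents by corners changes each of the three gains of Step 2 by at most $2\Lambda\ell$. So assumption 1 of Lemma 4 holds with
$$g_1+g_2+g_3=\frac8T\Big(\frac T4-6\Lambda\ell\Big)\ge1 .$$
Assumptions 2 and 3 hold with $M=32(\Lambda+C\lambda)$.

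Call two blocks *adjacent* if $\|i-i'\|\le4T$ and $|r-r'|\le1$. Let $E_t$ be the union of the cubes $Q_i$ such that $(i,0)$ lies in a finite connected set of blocks with a proportion at least $1/(13M)$ of bad ones. Lemma 4 gives $X_t\setminus X\subseteq E_t$.

The set $E_t$ does not depend on $X$, and its law does not depend on $t$. It is a function of the independent variables $U$ that commutes with translations by $\ell\mathbb Z^d$. This gives invariance and ergodicity.

**Step 4: Counting.** For large $T$, each block is adjacent to at most $D$ blocks, itself included, where $D$ does not depend on $T$. At most $D^{2N}$ connected sets of size $N$ contain a given block.

If such a set has at least $N/(13M)$ bad blocks, then it has at least $N/(13MD)$ pairwise nonadjacent bad blocks. These have disjoint windows, and there are at most $2^N$ ways of choosing them. Therefore
$$P(x\in E_t)\le\sum_{N\ge1}\Big(2D^2q^{1/(13MD)}\Big)^N .$$
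Neither $M$ nor $D$ depends on $T$. By (7), the sum is at most $\eta$ if we first take $T$ large and then $\varepsilon$ small. ∎

### B.3 End of the proof

Let $X=\{z(w)\le s\}$ be a $\lambda$-staircase with $k$-dimensional layers. By Proposition 2, we can apply Proposition 3 to $c=b^{(k)}$ and $b=b^{(d)}$. This gives $P(x\in X_t)\le\eta$ for all $x\notin X$ and all $t$.

The inactive agents form an $a^*$-process, and duality preserves the distance between rules. After the reflection $w\mapsto-w$, their initial set is $\{-z(-w)\le-s-1\}$, which is again a $\lambda$-staircase. Applying Propositions 2 and 3 to the dual rules gives $P(x\notin X_t)\le\eta$ for all $x\in X$ and all $t$.

It remains to take the smallest of the values of $\varepsilon$ obtained for $k=2,\dots,d$ and for the two statuses. ∎
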